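# When Composition and Effectiveness Are Complete for Causal Models with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Galles and Pearl proved that two properties of counterfactuals, composition and effectiveness, are complete for causally ordered systems. The known axiomatization of uniquely solvable systems with feedback adds a third property, reversibility. We show when the first two suffice. Suppose that finitely many variables are arranged in ordered blocks, with arbitrary feedback inside each block, and that the ranges of the variables involved in feedback are not prescribed. Then composition and effectiveness, with the exclusion restrictions of the ordering, are complete for premises drawn from a family of experiments if and only if the sets those experiments manipulate are nested within each block. Blocks of size one give the theorem of Galles and Pearl. For an arbitrary causal graph, the corresponding axioms derive every valid first-order sentence in which equations between values of feedback variables occur only positively. Both results rest on a representation theorem: every system of counterfactuals that satisfies the axioms is a coarse description of a uniquely solvable model with the same graph. For block-ordered systems it suffices to split each value in a block of size $k$ into $k$ copies, and $k$ is best possible.

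## 1 Introduction

Reasoning with potential responses relies on two rules. Effectiveness says that a manipulated variable takes the value assigned to it. Composition says that nothing changes when a variable is held at the value it would have taken anyway. Galles and Pearl (1998, Theorem 4) showed that, once a causal ordering is given, these rules capture everything that structural equations imply about conjunctions of counterfactual statements.

Feedback appears to require more. Uniquely solvable equations also obey reversibility: for distinct variables $Y$ and $W$,
$$(Y_{xw}=y)\ \&\ (W_{xy}=w)\ \Longrightarrow\ Y_x=y .$$
This rule is independent of the other two. Halpern (2000) proved that adding it gives a complete system for uniquely solvable models with fixed finite ranges. Halpern and Peters (2022) obtained complete systems without it, but for generalized models that need not have structural equations.

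These results leave a practical question unanswered. An analyst who cannot rule out feedback may still reason with composition and effectiveness alone. From which premises is such reasoning guaranteed to miss nothing? Galles and Pearl give a hint when they attribute the failure of reversibility in a repeated game to an overly coarse description of the state. We prove that this explanation is available for every system that satisfies the two rules, and we obtain the following results.

1. For block-ordered systems, the two rules and the exclusion restrictions are complete exactly when the sets manipulated in the premises are nested within each block. The conclusion may concern any manipulation whatever.
2. For every causal graph, cyclic or not, they are complete for first-order sentences that use equality between values of feedback variables only positively. This covers all identities between nested counterfactuals, whose validity can moreover be decided in polynomial time.
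3. In a block-ordered system, reversibility can be restored in a block of $k$ variables by splitting each value into $k$ copies. Fewer copies do not always suffice.

In the first two results the ranges of feedback variables are left open, so a model may contain values that the premises do not name. This assumption cannot be dropped. It is vacuous when there is no feedback.

Section 2 defines causal models and their refinements. Section 3 proves the soundness, representation and completeness theorems. Section 4 compares them with earlier work and with closest-world semantics. Section 5 treats identities between nested counterfactuals, and Section 6 concludes. Appendix A contains the counterexamples and lower bounds.

## 2 Causal Models

### 2.1 Definitions

Let $U$ and $V$ be disjoint finite sets of exogenous and endogenous variables. Let $G$ be a directed graph on $U\cup V$ with no self-loops and no arrows into $U$. Cycles are allowed. For $A\subseteq V$, let $A^c$ be its complement in $U\cup V$, and let $\partial A$ be the set of variables outside $A$ that have a child in $A$.

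Each variable $Y$ has a nonempty range $D_Y$, finite or infinite. For assignments of values, $x\subseteq v$ means that $v$ extends $x$. A *state* is an assignment to all variables. An *action* is an assignment $x$ to a set $X\supseteq U$, called its *manipulated set*. The context $u$ is thus part of every action, and we write $Y_x$ for the customary $Y_x(u)$.

**Definition 1 (response system).** A response system $T$ consists of ranges for the variables and, for each action $x$, a state $T(x)$ that agrees with $x$ on $U$. The value of $Y$ in $T(x)$ is denoted $Y_x$.

**Definition 2 (causal model).** A causal model on $G$ consists of ranges and, for each $Y\in V$, an equation giving $Y$ as a function of its parents in $G$. For every action $x$, exactly one state must extend $x$ and satisfy the equations of the variables outside $X$. We identify the model with the response system that sends $x$ to this state.

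**Definition 3 (blocks).** The *blocks* are the strongly connected components of $G$ contained in $V$. A *feedback variable* is a member of a block of size at least two. The graph is *saturated* if every parent of a member of a block $K$ is a parent of all members of $K$ other than itself.

Every acyclic graph is saturated. So is the graph of a *block-ordered system*, in which $V$ is partitioned into ordered blocks and all arrows are present from $U$ to $V$, within each block, and from earlier to later blocks. With a single block this is the *complete graph*, which makes no structural assumption.

**Definition 4 (families of experiments).** A family $\mathcal F$ of manipulated sets is *nested* if, for every block $K$, the sets $X\cap K$ with $X\in\mathcal F$ form a chain under inclusion. It is *loop-breaking* if every directed cycle contains a variable that belongs to all members of $\mathcal F$.

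The empty family is loop-breaking. In an acyclic graph every family has both properties.

**Definition 5 (refinement).** A response system $\hat T$ with ranges $\hat D_Y$ *refines* $T$ if there are surjections $\pi:\hat D_Y\to D_Y$ such that
$$\pi\hat T(\hat x)=T(\pi\hat x)\qquad\text{for every action }\hat x\text{ of }\hat T .$$
The refinement is *exact on* $\mathcal F$ if there are also maps $\iota:D_Y\to\hat D_Y$, with $\pi\iota$ the identity, such that
$$\hat T(\iota x)=\iota T(x)\qquad\text{whenever }X\in\mathcal F .$$
Both $\pi$ and $\iota$ act on assignments one variable at a time.

### 2.2 Example

Consider the tit-for-tat players of Galles and Pearl. The variables $Y$ and $W$ take the values 1 (cooperate) and 0 (defect). If one player is manipulated, the other copies. If neither is, both defect. This response system is not a causal model, since its equations $y=w$ and $w=y$ have two solutions.

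Give each player one hidden bit, and use the equations
$$(y,a)=(w,b),\qquad (w,b)=(y,\ y\wedge\neg a).$$
Mutual cooperation now requires $a=\neg a$, and mutual defection forces $a=b=0$. These equations therefore form a causal model, and erasing the hidden bits recovers every response of the original system.

## 3 Composition, Effectiveness, and Exclusion

We consider three properties of a response system.

**Property 1 (composition).** For $W\notin X$, we have $Y_{x,\,W=W_x}=Y_x$.

**Property 2 (effectiveness).** For $Y\in X$, the value $Y_x$ is the one that $x$ assigns to $Y$.

**Property 3 (exclusion).** Let $Y\notin X$. Let $x$ and $x'$ be assignments to $X$ that agree on every member of $X$ having a directed path to $Y$ with no other vertex in $X$. Then $Y_x=Y_{x'}$.

Exclusion is the standard counterfactual reading of a graph (compare [Galles and Pearl, 1997; Correa et al., 2021]). It takes the place of the causal-ordering axioms, and it is vacuous for the complete graph. Effectiveness gives $x\subseteq T(x)$, and repeated use of composition gives
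$$x\subseteq x'\subseteq T(x)\ \Longrightarrow\ T(x')=T(x).\tag{1}$$

### 3.1 Soundness

**Theorem 1.** *Properties 1–3 hold in every causal model on $G$, and in every response system that such a model refines.*

*Proof:* Effectiveness is immediate. The solution for $x$ remains a solution when $W$ is fixed at $W_x$, which gives composition.

For exclusion, let $A$ consist of the variables, $Y$ included, that have a directed path to $Y$ avoiding $X$. Then $\partial A\subseteq X$, and $x$ and $x'$ agree on $\partial A$. The solutions for $x$ and $x'$ satisfy the equations of $A$ with the same values on $\partial A$. They agree on $A$, because an action on $A^c$ has only one solution.

Each property is a universally quantified equation. It passes to a coarser system by choosing preimages of the values involved and applying $\pi$. □

### 3.2 Representation by Causal Models

Let $T$ satisfy Properties 1–3. Say that $A\subseteq V$ is *settled* at a state $v$ if $T(v|_{A^c})=v$. By exclusion, the restriction of $T(v|_{A^c})$ to $A$ depends only on $v|_{\partial A}$. This has two consequences:

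- Whether $A$ is settled at $v$ depends only on the values of $v$ on $A\cup\partial A$.
- If $A$ is settled at two states that agree on $\partial A$, then they agree on $A$.

Taking $A=\{Y\}$, we obtain a function $f_Y$ of the parents of $Y$ such that $\{Y\}$ is settled at $v$ exactly when $v$ satisfies the equation $Y=f_Y$.

**Lemma 1.** *For an action $x$ and a state $v\supseteq x$, the following are equivalent: (i) $v=T(x)$; (ii) every subset of $V\setminus X$ is settled at $v$; (iii) every strongly connected component of $G-X$ is settled at $v$.*

*Proof:* Eq. (1) shows that (i) implies (ii), and (ii) implies (iii). Assume (iii). The components are settled both at $v$ and at $T(x)$. List them so that the parents of each component lie in that component, in earlier ones, or in $X$. The two states agree on $X$, and hence on each component in turn. □

The equations $Y=f_Y$ may have solutions besides $T(x)$. Our first construction removes them with cycles of bits that become contradictory at an unwanted solution. Neal (2000) used such a cycle in a counterexample concerning $d$-separation.

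**Theorem 2.** *Let $G$ be arbitrary and let $\mathcal F$ be loop-breaking. Every response system satisfying Properties 1–3 is refined by a causal model on $G$. The refinement is exact on $\mathcal F$ and changes only the ranges of feedback variables. If all the original ranges are finite, so are the new ones.*

*Proof:* Call $N\subseteq V$ a *loop* if it has at least two members and induces a strongly connected subgraph. For each loop choose a closed directed walk
$$W_0\to W_1\to\cdots\to W_{\ell-1}\to W_0$$
that stays in $N$ and visits all of $N$. Since $N$ contains a cycle, we may choose $W_0$ to belong to all members of $\mathcal F$.

A *defect* is a pair $(N,\beta)$, where $N$ is a loop and $\beta$ is an assignment to $N\cup\partial N$ at which $N$ is not settled. For each defect and each index $j$ of its walk, attach a bit $r_j$ to $W_j$. A refined value of $Y$ consists of an original value and all the bits attached to $Y$. The map $\pi$ erases the bits, and $\iota$ sets them to 0.

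The original components obey the equations $Y=f_Y$. For a given defect, let $m_j$ be 1 if the original components of the parents of $W_j$ agree with $\beta$, and 0 otherwise. The bits of that defect obey
$$r_0=m_0\wedge\neg r_{\ell-1},\qquad r_j=m_j\wedge r_{j-1}\quad(0<j<\ell).\tag{2}$$
Each refined variable is thus a function of its parents in $G$.

Fix a refined action $\hat x$ and put $x=\pi\hat x$. Let $v\supseteq x$ satisfy the equations $Y=f_Y$ outside $X$. We count the ways of adding bits to $v$ to obtain a solution for $\hat x$. Different defects have different bits, so consider one defect $(N,\beta)$.

- Suppose that some $W_j$ is manipulated or some $m_j$ is 0. Then $r_j$ is determined without reference to its predecessor. Going once around the walk determines the other bits, and there is exactly one solution.
- Otherwise Eq. (2) yields $r_0=\neg r_0$, and there is no solution.

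Every member of $N\cup\partial N$ is a parent of some $W_j$. The second case therefore occurs exactly when $N\cap X=\emptyset$ and $\beta\subseteq v$.

Hence $v$ extends to a solution, necessarily unique, exactly when every loop disjoint from $X$ is settled at $v$. The singletons outside $X$ are settled by the choice of $v$. By Lemma 1, the only such $v$ is $T(x)$, and $T(x)$ does qualify. So the equations form a causal model that refines $T$.

Finally, if $X\in\mathcal F$, then the first variable of every walk is manipulated. The remaining equations in (2) hold when all bits are 0, so $\iota T(x)$ is the solution for $\iota x$. □

This construction can use very many bits. For saturated graphs we give a different one, which has optimal size and is exact on any given nested family. It relies on a combinatorial lemma whose proof is related to the cycle lemma [Dvoretzky and Motzkin, 1947] and to the bracketing argument of Greene and Kleitman (1976).

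Let $K=\{0,\dots,k-1\}$. A *tagging* of $B\subseteq K$ is a map $z:B\to\{0,\dots,k-1\}$.

**Lemma 2.** *One can choose a leader in the domain of every nonempty tagging, and extend every tagging $z$ of a proper subset $B$ to a tagging $e(z)$ of $K$, so that:*

*(i) for every nonempty $A\subseteq K\setminus B$, the leader of $e(z)|_{B\cup A}$ lies in $A$;*

*(ii) if all tags of $z$ are 0 and $B\ne K\setminus\{0\}$, then $e(z)$ is nonzero throughout $K\setminus B$.*

*Proof:* Given a tagging $z$ of $B$, place each $i\in B$ at the position $p_i=k\,z(i)+i$. For integers $0\le p<k^2$, define
$$H_z(p)=p-k\,\bigl|\{i\in B: p_i<p\}\bigr| .$$
Note that $H_z(p)\equiv p \pmod k$. The numbers $H_z(p_i)$, $i\in B$, are therefore distinct. The leader is the $i$ for which this number is largest.

Now let $B$ be a proper subset, and let $m$ be the maximum of $H_z$. Then
$$m\ \ge\ H_z(k^2-1)\ \ge\ k\,(k-|B|)-1\ \ge\ k-1.\tag{3}$$
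For $i\notin B$, let $h_i$ be the member of $\{m-k+1,\dots,m\}$ congruent to $i$ modulo $k$. By (3), $h_i\ge0$. The function $H_z$ starts at 0 and rises by at most 1 at each step. So there is a first position $p_i$ at which it equals $h_i$, and it is smaller than $h_i$ at all earlier positions. Since $p_i\equiv i\pmod k$, the equation $p_i=k\,e(z)(i)+i$ defines a tag for $i$.

For (i), put $z'=e(z)|_{B\cup A}$ and let $i$ be the member of $A$ with the least position. Up to and including $p_i$ we have $H_{z'}=H_z$. Beyond $p_i$ we have
$$H_{z'}\le H_z-k\le m-k<h_i .$$
Thus $i$ is the leader of $z'$.

For (ii), suppose that all tags of $z$ are 0 and that $e(z)(i)=0$ for some $i\notin B$. Then $p_i=i$ and
$$0\le h_i=i-k\,|\{j\in B:j<i\}| .$$
So no member of $B$ is less than $i$, and $h_i=i$. It follows that $m\le i+k-1\le 2k-2$, and (3) forces $|B|=k-1$. Hence $B=K\setminus\{i\}$ and $i=0$. □

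A *tagged assignment* $\alpha$ gives each variable in its domain a value and a tag. We write $\bar\alpha$ for the result of erasing the tags.

**Lemma 3.** *Let $K$ be a set of $k$ variables and $\mathcal C$ a chain of subsets of $K$. Suppose that $t$ extends each assignment $a$ on a subset of $K$ to an assignment on $K$, and that $t(a')=t(a)$ whenever $a\subseteq a'\subseteq t(a)$. Then there are equations on the ranges $D_Y\times\{0,\dots,k-1\}$, giving each $Y\in K$ as a function of the other members of $K$, such that:*

*(i) under each tagged assignment $\alpha$, the equations of the remaining variables have a unique solution $s(\alpha)$;*

*(ii) erasing the tags of $s(\alpha)$ gives $t(\bar\alpha)$;*

*(iii) if $\alpha$ has its domain in $\mathcal C$ and all its tags are 0, then all tags of $s(\alpha)$ are 0.*

*Proof:* Number the variables $0,\dots,k-1$ so that no proper subset of $K$ in $\mathcal C$ contains 0. Add $K\setminus\{0\}$ to $\mathcal C$, which remains a chain. Call $\alpha$ *plain* if its domain is in $\mathcal C$ and all its tags are 0.

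Extend each $\alpha$ to a tagged assignment $c(\alpha)$ on $K$ whose values are $t(\bar\alpha)$. The missing tags are 0 if $\alpha$ is plain, and are supplied by the rule $e$ of Lemma 2 otherwise.

*Claim. If $\alpha\subseteq c(\alpha')$ and $\alpha'\subseteq c(\alpha)$, then their domains $B$ and $B'$ are comparable under inclusion.*

Suppose not. Then $B$ and $B'$ are proper subsets of $K$, and at most one of the two assignments is plain. If one is, say $\alpha$, then all tags of $\alpha'\subseteq c(\alpha)$ are 0. By Lemma 2(ii), $c(\alpha')$ has nonzero tags on $B\setminus B'$, contradicting $\alpha\subseteq c(\alpha')$. If neither is plain, observe that $\alpha\cup\alpha'$ is the restriction to $B\cup B'$ of both $c(\alpha)$ and $c(\alpha')$. By Lemma 2(i), its leader lies both in $B'\setminus B$ and in $B\setminus B'$. This proves the claim.

By recursion on the size of the domain, call $\alpha$ *basic* if there is no basic $\alpha_0\subsetneq\alpha$ with $\alpha\subseteq c(\alpha_0)$. Every $\alpha$ then has a *base*, that is, a basic $\alpha_0$ with
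$$\alpha_0\subseteq\alpha\subseteq c(\alpha_0).$$
The base is unique. Indeed, the claim applies to any two bases $\alpha_0,\alpha_1$ of $\alpha$, so we may assume $\alpha_0\subseteq\alpha_1\subseteq c(\alpha_0)$. Since $\alpha_1$ is basic, they are equal.

Define $s(\alpha)=c(\alpha_0)$. The hypothesis on $t$ gives (ii). If $\alpha$ is plain, then so is $\alpha_0$. Otherwise $\alpha_0\subsetneq\alpha$, and Lemma 2(ii) would give $\alpha$ a nonzero tag. This proves (iii).

Let the equation of $Y$ send a tagged assignment $\gamma$ on $K\setminus\{Y\}$ to the $Y$-component of $s(\gamma)$. Consider a tagged assignment $\omega$ on all of $K$, with base $\omega_0$, so that $c(\omega_0)=\omega$. Let $\gamma$ be the restriction of $\omega$ to $K\setminus\{Y\}$. If $s(\gamma)=\omega$, then the base of $\gamma$ is a base of $\omega$, so $\omega_0\subseteq\gamma$. Conversely, if $\omega_0\subseteq\gamma$, then $\omega_0$ is the base of $\gamma$, so $s(\gamma)=\omega$.

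Thus $\omega$ satisfies the equation of $Y$ exactly when $Y$ is outside the domain of $\omega_0$. It is therefore a solution under $\alpha$ exactly when $\omega_0\subseteq\alpha\subseteq\omega$. By uniqueness of bases, this is equivalent to $\omega=s(\alpha)$, which proves (i). □

**Theorem 3.** *Let $G$ be saturated and let $\mathcal F$ be nested. Every response system satisfying Properties 1–3 is refined, exactly on $\mathcal F$, by a causal model on $G$ in which each variable $Y$ in a block of size $k$ has range $D_Y\times\{0,\dots,k-1\}$ and the exogenous ranges are unchanged. For no $k$ do fewer than $k$ copies of each value always suffice.*

*Proof:* Let $K$ be a block and $b$ an assignment to $\partial K$. Extend $b$ to an assignment $b^*$ on $K^c$. For assignments $a$ on subsets of $K$, put
$$t_b(a)=T(b^*\cup a)|_K .$$
By exclusion and effectiveness, the choice of $b^*$ does not matter. By effectiveness and (1), $t_b$ satisfies the hypothesis of Lemma 3. If $v=T(x)$, then applying (1) to the action $v|_{K^c}\cup x|_{K\cap X}$ gives
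$$v|_K=t_{v|_{\partial K}}(x|_{K\cap X}).\tag{4}$$

Apply Lemma 3 to each $t_b$, with the chain $\{X\cap K:X\in\mathcal F\}$. When the untagged values of $\partial K$ are $b$, let the members of $K$ obey the equations obtained for $t_b$. Since $G$ is saturated, each variable depends only on its parents.

Under any refined action we can solve the blocks one at a time, in an order compatible with $G$. Lemma 3(i) gives a unique solution. By Lemma 3(ii), Eq. (4) and induction along the blocks, erasing its tags gives the response of $T$. Lemma 3(iii) gives exactness on $\mathcal F$, with $\iota$ attaching the tag 0. The lower bound is proved in Appendix A.3. □

### 3.3 Completeness of Composition and Effectiveness

We use many-sorted first-order logic with equality. There is one sort for each variable, and one function symbol for each $Y\in V$ and each manipulated set $X$. Applying this symbol to a list $\sigma$ of terms, one for each member of $X$, gives the term $Y_\sigma$. Counterfactuals may therefore be nested. Any further sorts, constants, functions and relations may be added.

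**Definition 6 (statement).** A statement is a sentence $Y_x=y$ in which $y$ and the entries of $x$ are constants.

**Definition 7 (polarity).** Rewrite a sentence using $\wedge,\vee,\forall,\exists$, with negation applied only to atomic formulas. It is *positive* if no equation between terms of the sort of a feedback variable is negated. It is *negative* if every such equation is negated.

Statements are positive. Relation symbols, and equations of all other sorts, may occur without restriction in both kinds of sentence.

**Definition 8 (entailment).** We write $\Gamma\models_G\varphi$ if $\varphi$ holds in every causal model on $G$ that satisfies $\Gamma$, whatever its ranges and whatever the interpretation of the added symbols. We write $\Gamma\vdash_G\varphi$ if $\varphi$ is derivable in first-order logic from $\Gamma$ and Properties 1–3.

**Theorem 4.** *Suppose that $\mathcal F$ is loop-breaking, or that $G$ is saturated and $\mathcal F$ is nested. Let each member of $\Gamma$ be either a negative sentence or a Boolean combination of statements whose manipulated sets lie in $\mathcal F$. Then for every positive sentence $\varphi$,*
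$$\Gamma\models_G\varphi\quad\Longleftrightarrow\quad\Gamma\vdash_G\varphi .$$

*Proof:* Soundness follows from Theorem 1. Suppose that $\Gamma\nvdash_G\varphi$. By Gödel's completeness theorem, some structure $T$ satisfies Properties 1–3, $\Gamma$ and $\neg\varphi$. Theorem 2 or Theorem 3 gives a causal model $M$ on $G$ that refines $T$ exactly on $\mathcal F$. On the added sorts let $\pi$ and $\iota$ be the identity. Then $\pi$ is bijective on every sort except those of feedback variables.

Interpret each added relation $R$, and each added function or constant $g$, by
$$R^M(a)\iff R^T(\pi a),\qquad g^M(a)=\iota\,g^T(\pi a).$$
Induction on terms gives $\pi\,t^M(a)=t^T(\pi a)$. Hence a negated equation that holds at $\pi a$ in $T$ holds at $a$ in $M$. Any atomic formula that is not an equation of a feedback sort has the same truth value at $a$ and at $\pi a$.

Since $\pi$ is surjective, induction over $\wedge,\vee,\forall,\exists$ shows that every negative formula true at $\pi a$ in $T$ is true at $a$ in $M$. (This is the easy direction of the preservation theorem of Lyndon, 1959.) In particular, $M$ satisfies $\neg\varphi$ and the negative members of $\Gamma$.

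Finally, take a statement $Y_x=y$ with $X\in\mathcal F$. By exactness, its two sides in $M$ are the images under $\iota$ of its two sides in $T$. Since $\iota$ is injective, the statement has the same truth value in both. Thus $M$ satisfies all of $\Gamma$, and $\Gamma\not\models_G\varphi$. □

For statements alone, the condition on $\mathcal F$ is exact.

**Corollary 1.** *Let $G$ be saturated. The following are equivalent for a family $\mathcal F$:*

*(i) $\mathcal F$ is nested;*

*(ii) $S\models_G\varphi$ implies $S\vdash_G\varphi$, for every statement $\varphi$ and every set $S$ of statements whose manipulated sets lie in $\mathcal F$.*

*Proof:* Theorem 4 gives one direction, and Appendix A.1 gives the other. □

Taking $\Gamma$ and $\mathcal F$ empty in Theorem 4, we also obtain the following.

**Corollary 2.** *For every graph $G$, each positive sentence true in all causal models on $G$ is derivable from Properties 1–3.*

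The theorem of Galles and Pearl is the case of ordered blocks of size one. Every family is then nested, and every sentence is both positive and negative. Their definiteness and uniqueness axioms for finite ranges may therefore be placed in $\Gamma$. Exclusion is equivalent to their ordering axioms. Those axioms delete all subscripts later than $Y$, and conversely composition and exclusion give $Y_x=Y_{x,Z=Z_x}=Y_{xz}$ for $Z$ later than $Y$.

## 4 Comparison with Earlier Characterizations and Closest-World Semantics

Halpern (2000, Theorem 3.2) treats Boolean combinations of statements over prescribed finite ranges, and uses reversibility whenever feedback is allowed. Theorem 4 identifies entailments for which reversibility can be dispensed with, and Corollary 1 locates the boundary for saturated graphs. When the ranges of feedback variables are prescribed, reversibility can be needed even for nested families (Appendix A.2).

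Refinement is a form of causal abstraction in the sense of Rubenstein et al. (2017) and Beckers and Halpern (2019). The closest precedent for Theorems 2 and 3 is due to Ibeling and Icard (2023, Theorem 1). They show that every effective potential-outcome model is an abstraction of one that can be represented by structural equations. Their low-level model needs to match the given one only on selected interventions, which is why composition is not required. Definition 5 demands agreement on every refined action, and this is what carries nested and quantified sentences across in Theorem 4. Our constructions also keep the variables and the graph, and Theorem 3 has optimal size.

The representation also bears on closest-world semantics [Stalnaker, 1968; Lewis, 1973]. Suppose that in each context the states are well-ordered by closeness, and let $T(x)$ be the closest state extending $x$. Then $T$ satisfies effectiveness and (1), though it may violate reversibility. By Theorem 3 for the complete graph, $T$ is refined by a causal model with $|V|$ copies of each endogenous value. Halpern (2013) showed that closest-world structures and uniquely solvable models are incomparable over fixed ranges. For orderings of this kind, one direction of that incomparability disappears when values may be split.

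## 5 Applying the Axioms: Nested Counterfactuals

Consider a market with exogenous income $I$ and wage rate $W$, and with arrows $I\to Q$, $W\to P$ and $P\rightleftarrows Q$ for price and quantity. Exclusion followed by composition gives
$$P_{i',w,\,Q=Q_{i,w}}=P_{i,w,\,Q=Q_{i,w}}=P_{i,w}.$$
The same two steps give $Q_{i,w',\,P=P_{i,w}}=Q_{i,w}$. These derivations only substitute equals for equals. We now show that substitution suffices for every valid identity.

Consider terms built from counterfactual symbols and logical variables, which we call *letters*. For a subscript $\sigma$ and a variable $Z$, let $\sigma[Z]$ be the term that $\sigma$ assigns to $Z$ if there is one, and $Z_\sigma$ otherwise.

**Definition 9 (unfolding).** The unfolding $\tau$ of a letter is a leaf labeled by that letter. If $\sigma$ manipulates $Y$, then $\tau(Y_\sigma)=\tau(\sigma[Y])$. Otherwise $\tau(Y_\sigma)$ has a root labeled $Y$ and, for each parent $Z$ of $Y$, the subtree $\tau(\sigma[Z])$.

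With feedback the tree may be infinite. Interpreting recursive equations by such trees is classical [Courcelle, 1983; Bloom and Ésik, 1993]. What we add is that Properties 1–3 prove all the resulting identities between counterfactuals.

**Theorem 5.** *For any $G$ and any two such terms $s,t$ of the same sort, the following are equivalent:*

*(i) $s=t$ holds identically in every causal model on $G$ with finite ranges;*

*(ii) $\tau(s)=\tau(t)$;*

*(iii) $s=t$ follows from Properties 1–3 by equational reasoning.*

*These conditions can be decided in time polynomial in the sizes of $s$, $t$ and $G$.*

*Proof:* Theorem 1 shows that (iii) implies (i).

To show that (ii) implies (iii), use induction on the sum of the nesting depths. If either term is $Y_\sigma$ with $Y$ manipulated, apply effectiveness and the inductive hypothesis. Otherwise the terms are the same letter, or $s=Y_\sigma$ and $t=Y_\rho$ with $Y$ manipulated in neither.

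In the latter case, let $A$ consist of the variables, $Y$ included, with a directed path to $Y$ that avoids both manipulated sets. Following these paths down the two trees gives $\tau(\sigma[Z])=\tau(\rho[Z])$ for all $Z\in\partial A$. Each such $Z$ is manipulated in $\sigma$ or in $\rho$, so the sum of the depths has decreased, and $\sigma[Z]=\rho[Z]$ is derivable. By composition, we may extend $\sigma$ to $A^c$ using the terms $\sigma[Z]$, and $\rho$ to $A^c$ using the terms $\rho[Z]$. The extended subscripts provably agree on $\partial A$, so exclusion gives $s=t$.

To show that (i) implies (ii), suppose that the trees differ within their top $d$ levels. Take a finite stock of letters that includes those of $s$ and $t$ and at least one of each sort. A *$Y$-tree*, possibly infinite, is either a letter of sort $Y$ from the stock or, for $Y\in V$, a root labeled $Y$ with one $Z$-tree for each parent $Z$. Let $D_Y$ be the finite set of $Y$-trees truncated to $d$ levels. Let the equation of $Y$ place its arguments under a root labeled $Y$ and truncate.

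The top $j+1$ levels of the result depend only on the top $j$ levels of the arguments. Under any action, $d$ rounds of updating therefore lead from every starting state to the same state, which is the unique solution. Interpret each letter by its own leaf. By induction on nesting depth, each term evaluates to its truncated unfolding, since these truncations satisfy the equations. Hence $s\ne t$ in this model.

Finally, each proper subtree of $\tau(s)$ has the form $\tau(\sigma[Z])$ for a subscript $\sigma$ occurring in $s$, and likewise for $t$. Condition (ii) is decided by searching the polynomially many pairs of such terms reachable from $(s,t)$ for a pair with different root labels. □

## 6 Conclusions and Discussion

The completeness of composition and effectiveness does not depend on the absence of feedback. With no graphical assumption at all, and with ranges left open, the two rules derive every statement that follows from observations together with experiments on one treatment. The same is true for experiments on a treatment and then a mediator as well, or on any increasing sequence of treatment sets. For saturated graphs, reversibility contributes new statements only when the premises manipulate incomparable parts of one block.

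The refinements leave the exogenous variables untouched. For finite ranges, any distribution over contexts therefore carries over, with its independencies and with the joint distribution of all coarse counterfactuals. Such a potential-outcome model satisfying Properties 1–3 can always be read as a coarse view of uniquely solvable equations with the same graph.

Two questions remain open for unsaturated graphs. We have given only a sufficient condition on the family of experiments, and we have not determined the least size of a refinement that preserves the graph.

## Appendix A: Necessity of the Hypotheses

For a directed cycle $C$ of $G$, define the *copying system* of $C$ as follows. All ranges are $\{0,1\}$, and manipulated variables take their assigned values. An unmanipulated variable on $C$ takes the value of its nearest manipulated predecessor on $C$, or 0 if there is none. Every other unmanipulated variable is 0. Properties 1–3 follow directly from this description. A sentence that is false in the copying system is therefore not derivable from premises that are true in it.

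### A.1 Families That Are Not Nested

Let $G$ be saturated. Suppose that $X,X'\in\mathcal F$, and that $Y\in X\setminus X'$ and $W\in X'\setminus X$ lie in one block. Then $Y\rightleftarrows W$ is a cycle. Let $v$ assign the constant 1 to $Y$ and $W$, and the constant 0 to all other variables. Take as premises
$$Z_{v|_X}=v(Z),\qquad Z_{v|_{X'}}=v(Z)\qquad(Z\in V).$$
In a causal model these premises imply that $v$ satisfies every equation outside $X\cap X'$. They therefore entail $Y_{v|_{X\cap X'}}=1$. In the copying system of the cycle, the premises hold and this conclusion fails.

### A.2 Polarity and Prescribed Ranges

Let $Y$ be any feedback variable. Let $\rho$ assign $u$ to $U$ and the term $Z_{u,y}$ to every $Z\in V\setminus\{Y\}$. The sentence
$$\forall u\,\forall y\ \ (Y_\rho=y\ \Longrightarrow\ Y_u=y)$$
holds in all causal models, because its antecedent says that the solution for $(u,y)$ also satisfies the equation of $Y$. It fails at $y=1$ in the copying system of a cycle through $Y$. Thus Corollary 2 becomes false if even one negated equation is allowed in the sort of any feedback variable.

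Next let $U=\emptyset$ and let $G$ be $Y\rightleftarrows W$. The statements $Y_\emptyset=0$ and $W_{Y=1}=1$ come from a nested family. If the range of $Y$ is prescribed to be $\{0,1\}$, they entail $Y_{W=1}=0$, since otherwise $(1,1)$ would be a second solution. The copying system satisfies the premises and violates the conclusion.

### A.3 The Number of Copies

Let $U=\emptyset$, and let $G$ be complete on $k\ge2$ binary variables. Manipulated variables take their assigned values. If exactly one variable is unmanipulated, it takes the conjunction of the others. If two or more are unmanipulated, they all take the value 0. This system satisfies Properties 1–3.

Consider a causal model that refines it. Let $q_i$ be the number of preimages of the value 1 of the $i$th variable. We may assume that every $q_i$ is finite. Let $\Omega$ be the set of refined states lying over $(1,\dots,1)$, and let $\Omega_i\subseteq\Omega$ consist of those that satisfy the $i$th equation.

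When all the other variables lie over 1, the $i$th equation returns a value over 1. Hence $|\Omega_i|=|\Omega|/q_i$. For $i\ne j$, a state in $\Omega_i\cap\Omega_j$ would be the solution for an action that leaves only $i$ and $j$ unmanipulated. That solution must lie over 0 in both variables, so the sets $\Omega_i$ are disjoint. Therefore
$$\sum_{i=1}^{k}\frac1{q_i}\le1,$$
and some $q_i$ is at least $k$. This type of count is familiar from hat-guessing games [Butler et al., 2008].

### A.4 Unsaturated Graphs

Let $G$ be $U_1\to Y\rightleftarrows W\leftarrow U_2$, where $U_1$ and $U_2$ range over $\{1,\dots,n\}$ and $Y$ and $W$ are binary. Manipulated variables take their assigned values. If just one of $Y,W$ is manipulated, the other copies it. If neither is, both are 1 when $u_1=u_2$ and both are 0 otherwise. Properties 1–3 hold.

Take a causal model on $G$ that refines this system, and fix one preimage of each exogenous value. Suppose that the contexts $(a,a)$ and $(b,b)$, with $a\ne b$, had the same solution $(\hat y,\hat w)$. This pair lies over $(1,1)$, and it would also satisfy both equations in the context $(a,b)$, which is impossible. Hence $|\hat D_Y|\,|\hat D_W|\ge n$. Without saturation, the number of copies has no bound in terms of the block size alone.
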